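\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,xspace}
\usepackage{enumerate}

\newcommand{\rd}{\textsc{Resolve Delegation}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\YES}{\textsc{yes}\xspace}
\newcommand{\NO}{\textsc{no}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}

\title{Nearly Tight Parameterized Approximation for Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may name several acceptable delegates. The \rd problem asks us to pick one of them for every delegating voter so that every vote is cast and nobody casts more than $\lambda$ votes. Dey, Maiti, and Sharma proved that this problem is para-\NP-hard with respect to $\lambda$ and the maximum degree $\Delta$ of the delegation graph. We strengthen their theorem to an inapproximability result, and show that the new bound is optimal up to a factor of $O(\log\log\lambda)$. For every sufficiently large constant $\lambda$, it is \NP-hard to distinguish optimum at most $\lambda$ from optimum $\Omega(\lambda\log\lambda/\log\log\lambda)$, even on bipartite directed acyclic graphs of maximum degree $3$. Conversely, on any $n$-vertex graph with optimum at most $\lambda$, we find a solution of value $O(\lambda\log\lambda)$ deterministically in time $\Delta^{\lambda^{O(1)}}n^{O(1)}$. This running time is \FPT with respect to $(\lambda,\Delta)$, and it is polynomial for every fixed $\lambda$ without any bound on the degree.
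\end{abstract}

\section{Introduction}

\emph{Liquid democracy} lets every voter choose between casting a ballot and handing it to somebody she trusts, who may hand it on again. Votes can therefore pile up at a few \emph{super-voters}. One remedy is to let each delegating voter name several delegates and to leave the final choice to a central mechanism. The named delegates form a directed graph, the \emph{delegation graph}, whose sinks are the voters who cast ballots. In the \rd problem, the mechanism must keep one outgoing edge at every other vertex so that each vote arrives at a sink and no sink collects more than $\lambda$ votes.

A designer would like the cap $\lambda$ to stay fixed as the electorate grows. Meeting the cap exactly is \NP-hard already for $\lambda=3$ and bounded degree~\cite{DMS}. This leaves open how far an efficient mechanism must exceed a cap that could have been met. For instance, it does not exclude a mechanism that always stays below $2\lambda$. We show that the necessary factor lies between $\Omega(\log\lambda/\log\log\lambda)$ and $O(\log\lambda)$, where efficient means polynomial time for each fixed $\lambda$ and the lower bound assumes $\mathsf P\ne\NP$.

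\subsection{Related Work}

G\"olz et al.~\cite{GKMP} introduced the problem and identified it with congestion minimization for confluent flows with unit demands. With $t$ sinks, the algorithm of Chen et al.~\cite{CKLRSV} has ratio $1+\ln t$. Ratio $\frac12\log_2t$ is \NP-hard to achieve~\cite{CKLRSV}, also for unit demands and out-degree two~\cite{GKMP}. In those unit-demand instances the optimum grows with the input, so they say nothing about a fixed cap. For uniform demands, Chen, Rajaraman, and Sundaram~\cite{CRS} obtained congestion $O(C^2\log^3n)$, where $C$ is the fractional optimum. Both upper bounds deteriorate as the electorate grows.

Dey, Maiti, and Sharma~\cite{DMS} began the parameterized study of \rd. Among other results, they proved \NP-completeness for $\lambda=3$ on bipartite directed acyclic graphs (DAGs) with in-degrees and out-degrees at most $3$. This is a gap of $4/3$. Combining their reduction from graph orientation with the hardness result of Asahiro et al.~\cite{AJMOZ} gives gaps approaching $3/2$. We know of no earlier gap for fixed caps that tends to infinity with $\lambda$. Dey et al.\ also asked for \FPT algorithms with approximation ratio $o(\log n)$.

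\subsection{Our Contribution}

Our first result replaces the constant gap by one of order $\log\lambda/\log\log\lambda$. It holds on bipartite DAGs in which in-degree and out-degree \emph{sum} to at most $3$ (Theorem~\ref{thm:hard}). Thus, unless $\mathsf P=\NP$, no algorithm that is polynomial for every fixed $(\lambda,\Delta)$ has a constant approximation ratio.

Our second result is an \FPT algorithm for the parameter $(\lambda,\Delta)$ with ratio $O(\log\lambda)$ (Theorem~\ref{thm:alg}). Some ratio independent of $n$ is easy to obtain, since delegating along shortest paths gives weight at most $\Delta^\lambda$. The point is that our ratio does not involve $\Delta$ and nearly meets the lower bound. Table~\ref{tbl} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Setting} & \textbf{Earlier} & \textbf{This paper}\\\hline\hline
Hardness gap, fixed $(\lambda,\Delta)$ & constant~\cite{DMS} & $\Omega(\log\lambda/\log\log\lambda)$ [Theorem~\ref{thm:hard}]\\\hline
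Ratio, \FPT in $(\lambda,\Delta)$ & $1+\ln t$~\cite{CKLRSV} & $O(\log\lambda)$ [Theorem~\ref{thm:alg}]\\\hline
Ratio, fixed $\lambda$, any $\Delta$ & $1+\ln t$~\cite{CKLRSV} & $O(\log\lambda)$ [Theorem~\ref{thm:alg}]\\\hline
\end{tabular}
\caption{Summary of results. The algorithm of~\cite{CKLRSV} is polynomial for all $\lambda$, whereas ours is polynomial for each fixed $\lambda$.}\label{tbl}
\end{table}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. A \emph{sink} of a directed graph is a vertex of out-degree $0$. The degree of a vertex is the sum of its in-degree and its out-degree. The input graph $\GG$ has $n$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. In a rooted forest, ``down'' means away from the roots, and every node counts as its own ancestor and descendant. Distances in a forest ignore directions and are infinite between different trees. All constants hidden in asymptotic notation are absolute.

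Suppose that the vertices have positive integer weights, which are $1$ unless stated otherwise. Given nonnegative values on the edges, the \emph{throughput} of a vertex is its weight plus its inflow. The values form a \emph{$\kappa$-flow} if all throughputs are at most $\kappa$ and the outflow of every non-sink equals its throughput. To exhibit a $\kappa$-flow, it suffices to spread the weight of every vertex over walks to sinks so that each vertex is visited by weight at most $\kappa$, counted with multiplicity. For integer $\kappa$, a maximum flow computation finds an integral $\kappa$-flow with acyclic support whenever a $\kappa$-flow exists.

\subsection{Problem Definition}

\begin{definition}[\rd]
A \emph{solution} for a directed graph $\GG$ is an acyclic spanning sub-graph in which every non-sink of $\GG$ has out-degree $1$. The \emph{load} of a sink is the number of vertices that reach it in the solution, itself included. The \emph{cost} of the solution is its largest load, and $\OPT(\GG)$ is the least cost of a solution ($\infty$ if there is none). Given $\GG$ and $\lambda$, decide whether $\OPT(\GG)\le\lambda$.
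\end{definition}

A solution of cost $\lambda$ gives a $\lambda$-flow. We require acyclicity, as do~\cite{GKMP} and the informal description in~\cite{DMS}. Our two main theorems also hold if votes may be lost in cycles. In that variant, the vertices that can reach a cycle may be deleted, and a DAG remains.

\section{Results: Algorithmic Hardness}

We reduce from the following problem.

\begin{definition}[\textsc{Conflict-Free Labeling}$(D,K)$]
We are given a set $\UU$ of variables, where $u\in\UU$ has labels $1,\dots,k_u$ with $1\le k_u\le K$. We are also given a set of \emph{conflicts} $\{(u,a),(v,b)\}$ with $u\ne v$, such that each pair $(u,a)$ is in at most $K$ conflicts. In a \YES instance, all variables can be labeled without a conflict. In a \NO instance, no set of at least $|\UU|/D$ variables can be labeled without a conflict.
\end{definition}

Its hardness follows by the expander-walk amplification of Alon et al.~\cite{AFWZ}.

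\begin{lemma}\label{lem:csp}
There is an integer $c\ge1$ such that, for every fixed integer $D\ge2$, it is \NP-hard to distinguish \YES from \NO instances of \textsc{Conflict-Free Labeling}$(D,D^c)$.
\end{lemma}

\begin{proof}
For some $\delta>0$, it is \NP-hard to tell whether a 3-CNF formula with five occurrences per variable is satisfiable, or every assignment satisfies at most a $1-\delta$ fraction of its clauses~\cite{Feige}. For a constant $d=d(\delta)$, we can build in polynomial time a $d$-regular multigraph on the clauses whose nontrivial eigenvalues have absolute value at most $\delta d/2$. Among its walks on $\ell$ vertices, the fraction that stay in a given set of density at most $1-\delta$ is at most $(1-\delta/2)^{\ell-1}$~\cite{AFWZ,HLW}. Choose $\ell=O(\log D)$ so that this is less than $1/D$.

Let $\UU$ be the set of these walks. The labels of a walk are the assignments to the Boolean variables of its clauses that satisfy all those clauses. Labels of different walks conflict if they disagree. A walk has at most $8^\ell$ labels and shares a Boolean variable with at most $15\ell^2d^{\ell-1}$ walks, so $K=D^{O(1)}$ suffices. If some walk has no label, then the formula is unsatisfiable, and we output $D+1$ pairwise conflicting variables with one label each.

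A satisfying assignment labels all walks without a conflict. Conversely, a conflict-free labeling of a set of walks extends to an assignment satisfying every clause on them. In the negative case, the set therefore has fewer than $|\UU|/D$ members.\qed
\end{proof}

The idea of the reduction is to send one vote for each variable through a sequence of grids of increasing size. Whenever the vote leaves a grid at the bottom, it picks up a long path of further votes. It must therefore cross some grid from left to right, which selects a label and cuts every column of that grid. As in~\cite{DMS,GKMP}, long paths act as weights. Grids have been used to force confluent paths to meet in, for example,~\cite{SV}.

\begin{theorem}\label{thm:hard}
There are constants $\gamma>0$ and $\lambda_0$ such that, for every fixed integer $\lambda\ge\lambda_0$, it is \NP-hard to distinguish
\[
\OPT(\GG)\le\lambda\qquad\text{from}\qquad \OPT(\GG)\ge\gamma\,\lambda\,\frac{\log\lambda}{\log\log\lambda},
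\]
even if $\GG$ is a bipartite DAG of maximum degree $3$.
\end{theorem}

\begin{proof}
Let $W=\lfloor\lambda/30\rfloor$. Let $D$ be the largest integer with $(2DK^2)^D\le W$, where $K=D^c$. Then $D=\Theta(\log\lambda/\log\log\lambda)$, and $D\ge2$ for large $\lambda$. Put
\[
m_1=1,\qquad q_j=2DKm_j,\qquad m_{j+1}=Kq_j\qquad(j\in[D]),
\]
so that $m_{D+1}\le W$. From an instance of \textsc{Conflict-Free Labeling}$(D,K)$ we build a graph $\GG_0$ with three kinds of parts.

\begin{itemize}
\item \emph{Input paths.} For $u\in\UU$, $j\in[D+1]$, and $i\in[m_j]$, there is a directed path $I_{u,j,i}$ on $W+k_u$ vertices. We call $j$ its level. The paths of level $D+1$ end in sinks.

\item \emph{Grids.} For $u\in\UU$, $j\in[D]$, and $a\in[k_u]$, there is a grid $\Gamma_{u,j,a}$ with $m_j$ rows and $q_j$ columns, whose edges point right and down. The $(W+a)$-th vertex of $I_{u,j,i}$ has an edge to the first vertex of row $i$. The last vertex of each row has an edge to a new sink. The bottom vertex of each column has an edge to the start of an input path of $u$ of level $j+1$. Different columns use different input paths, which is possible because $k_uq_j\le m_{j+1}$.

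\item \emph{Conflict paths.} For each conflict $\{(u,a),(v,b)\}$ and each $j\in[D]$, there are $2Dm_j$ directed paths on $W$ vertices. The last vertex of each has two outgoing edges, one to the top of a column of $\Gamma_{u,j,a}$ and one to the top of a column of $\Gamma_{v,j,b}$. No column is used twice, which is possible by the choice of $q_j$.
\end{itemize}
The graph $\GG_0$ is acyclic and has polynomial size.

Suppose first that we have a conflict-free labeling $a(\cdot)$ of $\UU$. Call the grids $\Gamma_{u,j,a(u)}$ \emph{active}. The vertices of active grids delegate to the right, and those of inactive grids delegate down. Each conflict path delegates into an inactive grid, which exists because the labeling has no conflict. On $I_{u,j,i}$ with $j\le D$, the $(W+a(u))$-th vertex delegates into the active grid. The other vertices follow the path, and the possibly empty tail of fewer than $K$ vertices enters the inactive grid $\Gamma_{u,j,k_u}$.

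The tree of any sink is now contained in the union of the following sets:
\begin{itemize}
\item the sink and one row, with at most $W$ vertices;
\item one input path, of some level $j$, with at most $2W$ vertices;
\item if $j>1$, one column of level $j-1$ and the tails entering it, with at most $(K+1)m_{j-1}\le W$ vertices;
\item one conflict path, with $W$ vertices.
\end{itemize}
Hence $\OPT(\GG_0)\le5W$.

Now suppose that we have a \NO instance and a solution of cost less than $DW$. For $u\in\UU$, let $P_u$ be the path of the solution from the start of $I_{u,1,1}$ to a sink. It contains at least $W$ vertices on every level that it visits, so it does not reach level $D+1$. Hence it crosses some grid $\Gamma_{u,j(u),a(u)}$ from the first column to the last, and it ends in a sink of that grid. At least $|\UU|/D$ variables have the same value $j(u)=j$. Two of them, say $u$ and $v$, have conflicting labels $a(u)$ and $a(v)$.

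Each of the $2Dm_j$ paths for this conflict and this level enters $\Gamma_{u,j,a(u)}$ or $\Gamma_{v,j,a(v)}$ in the top row. Say it is the first grid. The votes start on or above $P_u$ and move only right and down, so they cannot pass below $P_u$, or leave at the bottom, without meeting $P_u$. If they meet $P_u$, they follow it. In either case they end in a sink of this grid. Thus the $2m_j$ sinks of the two grids receive at least $2Dm_jW$ votes, a contradiction. Hence $\OPT(\GG_0)\ge DW$.

It remains to restrict the graph. All in-degrees and out-degrees in $\GG_0$ are at most $2$, and only grid vertices can have degree $4$. Replace each grid vertex by an edge whose tail takes the incoming edges and whose head takes the outgoing edges. Then subdivide every edge once. The resulting graph $\GG$ is a bipartite DAG of maximum degree $3$, and its solutions correspond to those of $\GG_0$. The first operation multiplies each load by a factor between $1$ and $2$. The second does so by a factor between $1$ and $3$, since a subdivision vertex always joins the tree of the head of its edge. So $\OPT(\GG)\le30W\le\lambda$ for a \YES instance, and $\OPT(\GG)\ge DW$ for a \NO instance. Lemma~\ref{lem:csp} completes the proof.\qed
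\end{proof}

\section{\FPT Algorithms}\label{sec:alg}

We now show that Theorem~\ref{thm:hard} is nearly optimal, even on arbitrary directed graphs.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given $\GG$ and an integer $\lambda\ge2$, either correctly reports that $\OPT(\GG)>\lambda$ or returns a solution of cost $O(\lambda\log\lambda)$. It runs in time $\Delta^{\lambda^{O(1)}}n^{O(1)}$. In particular, it is \FPT with respect to $(\lambda,\Delta)$ and polynomial for every fixed $\lambda$.
\end{theorem}

The plan is as follows. We group the voters into clusters of size $O(\lambda)$ that form a binary forest, down which votes can be passed to the sinks. Only the depth of this forest stands between us and a good solution. We therefore insert small \emph{patches}, each of which leads some votes directly to a sink and reroutes the voters who are in the way. If $\OPT(\GG)\le\lambda$, there are so many patches that we can choose them far apart from each other, and still leave every cluster a short route to a patch or a leaf. The two structural facts behind this plan, Theorems~\ref{thm:forest} and~\ref{thm:patches}, are proved in Section~\ref{sec:structure}. We do not optimize constants.

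\subsection{Cluster Forests}

\begin{definition}[Cluster forest]
A \emph{cluster forest of width $w$} of a vertex-weighted directed graph is a partition of its vertices into \emph{clusters} of weight at most $w$. The clusters are arranged in a rooted forest in which every node has zero or two children, and the following hold.
\begin{enumerate}[(i)]
\item Inner clusters contain no sink. A leaf contains one sink, which all its vertices can reach inside the leaf.
\item Every non-root cluster $C$ has an \emph{entry} $e(C)\in C$. Every vertex of the parent of $C$ can reach $e(C)$ by a path whose other vertices lie in the parent.
\end{enumerate}
For a set $Z$ of clusters, $V(Z)$ denotes their union.
\end{definition}

An inner cluster can \emph{delegate to} either child, by using an in-tree directed to the entry of that child. A leaf can likewise delegate to its sink. When we send weight along a downward path of clusters, we use a simple path inside each cluster.

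\begin{theorem}\label{thm:forest}
Let $\kappa$ be an integer. If a vertex-weighted directed graph on $N$ vertices has a $\kappa$-flow, then a cluster forest of width $50\kappa$ and height at most $\log_2N$ can be computed in polynomial time.
\end{theorem}

Letting every inner cluster delegate to a child gives the following consequence, which is known with a better constant~\cite{CKLRSV}.

\begin{corollary}\label{cor:round}
A graph on $N$ vertices with a $\kappa$-flow has a solution of cost at most $50\kappa(1+\log_2N)$.
\end{corollary}

Votes will have to be steered around certain sets of clusters.

\begin{definition}[Avoidable set]
A set $Z$ of clusters is \emph{avoidable} if every inner cluster $C\notin Z$ has a child $C'$ such that no descendant of $C'$ within distance $9$ of $C'$ belongs to $Z$.
\end{definition}

\begin{lemma}\label{lem:avoid}
\begin{enumerate}[(a)]
\item Let $Z$ be avoidable. Every cluster $C\notin Z$ has a random downward walk to a leaf, the \emph{$Z$-avoiding walk}, that never meets $Z$ and visits any given cluster $i$ levels below $C$ with probability at most $2^{-\lfloor0.9i\rfloor}$. If each cluster outside $Z$ sends weight at most $a$ along its walk, then each cluster is visited by weight at most $5a$.
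\item Every connected set of clusters is avoidable. An avoidable set remains so when we add a child of one of its members. A union of avoidable sets at pairwise distance more than $20$ is avoidable.
\item Every nonempty set $A$ of clusters has an avoidable superset $\cl(A)$ of size at most $15|A|$, each member of which has a descendant in $A$ within distance $10\log_2|A|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Move to the child $C'$ from the definition, take nine uniformly random downward steps, and repeat until a leaf is reached. Of the first $i$ steps, $\lfloor0.9i\rfloor$ are random. A cluster has at most one ancestor at each distance, and $\sum_{i\ge0}2^{-\lfloor0.9i\rfloor}<5$.

(b) A connected set not containing $C$ meets the subtree of at most one child of $C$. For the second claim, every cluster that the definition requires to be outside $Z$ has its parent outside $Z$, so it is not the added cluster. For the third, at most one of the sets comes within distance $10$ of $C$.

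(c) Let $\alpha=2^{-1/10}$. Let $\varphi(C)$ be the sum of $\alpha^{\mathrm{dist}(C,B)}$ over the descendants $B\in A$ of $C$, and put $\cl(A)=\{C:\varphi(C)\ge1\}$. This set contains $A$ and satisfies the distance bound. Its size is at most $\sum_C\varphi(C)\le|A|/(1-\alpha)\le15|A|$. If $C\notin\cl(A)$ has children $C_1$ and $C_2$, then $\varphi(C)=\alpha(\varphi(C_1)+\varphi(C_2))$. So one child $C'$ has $\varphi(C')<1/(2\alpha)=\alpha^9$. A descendant $B$ of $C'$ at distance $i\le9$ then has $\varphi(B)\le\alpha^{-i}\varphi(C')<1$.\qed
\end{proof}

\subsection{Patches}

Fix a cluster forest $\FF$ of $\GG$ of width $w=50\lambda$. Let $r\ge\log_2\lambda$ be an integer, and put $h=100r$. For each cluster $x$ whose depth is a multiple of $h$, the \emph{piece} with \emph{top} $x$ consists of the descendants of $x$ at distance less than $h$. The pieces partition $\FF$. The \emph{gates} of a piece are the descendants of its top at distance exactly $h$. A piece is \emph{rich} if it has at least $2^{90r}$ gates. An \emph{outlet} of a set $Z$ of clusters is a cluster outside $Z$ whose parent is in $Z$.

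\begin{definition}[Patch]\label{def:patch}
An \emph{$(s,L)$-patch} for the piece with top $x$ is a triple $(Z,z,\sigma)$ with the following properties.
\begin{enumerate}[(i)]
\item $Z$ is an avoidable set of at most $s$ clusters. Every vertex of $V(Z)$ is within distance $s$ of $x$ in the undirected graph underlying $\GG$.
\item $z\in Z$ is a proper descendant of $x$ at distance at most $h$. It is the only member of $Z$ on the path from $x$ to $z$.
\item $\sigma$ selects an outgoing edge at every non-sink of $V(Z)$. Following $\sigma$ from any vertex of $V(Z)$ leads to a sink in $V(Z)$ or to the entry of an outlet of $Z$. Each such endpoint is reached from at most $L$ vertices of $V(Z)$.
\item Following $\sigma$ from $e(z)$ leads to a sink in $V(Z)$.
\end{enumerate}
\end{definition}

We say that a patch \emph{contains} the clusters of $Z$. The distance between two patches is the distance in $\FF$ between their sets of clusters.

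\begin{theorem}\label{thm:patches}
There are absolute positive integers $c_1,c_2$ with the following property. Let $\lambda\ge2$, $r\ge\log_2\lambda$, $s=(\lambda r)^{c_1}$, and $L=c_2\lambda r$. If $\OPT(\GG)\le\lambda$, then every rich piece can be given a list of at least $2^{90r}/s-2s$ many $(s,L)$-patches, repetitions allowed, so that each cluster is contained in at most $s$ members of all the lists together.
\end{theorem}

For the rest of this section, let $r$ be the least integer with $r\ge\log_2\lambda$ and $2^r\ge3(\lambda r)^{c_1}$, and let $s$ and $L$ be as in Theorem~\ref{thm:patches}. Then $r=O(\log\lambda)$ and $3s\le2^r$, so the lists have length at least $2^{88r}$.

To choose among the patches we use \emph{independent transversals}, that is, independent sets with one vertex in each class of a given vertex partition. They exist if the classes have size at least twice the maximum degree~\cite{Haxell}. Harris~\cite[Theorem~1.5]{Harris} finds one in deterministic polynomial time if the classes have a common size of at least three times the maximum degree.

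\begin{lemma}\label{lem:select}
In time $\Delta^{\lambda^{O(1)}}n^{O(1)}$, we can either conclude that $\OPT(\GG)>\lambda$ or choose one $(s,L)$-patch for every rich piece so that the chosen patches have pairwise distance more than $80r$.
\end{lemma}

\begin{proof}
At most $w\Delta^{s+1}$ vertices lie within distance $s$ of a cluster, and a patch has at most $sw$ vertices. So we can list all patches within the stated time. We set up a linear program with a variable $\xi_{X,i,\Pi}\ge0$ for every rich piece $X$, every $i\in[2^{88r}]$, and every patch $\Pi$ for $X$. Its constraints are
\[
\sum_{\Pi}\xi_{X,i,\Pi}=1\quad\text{for all }(X,i),\qquad
\sum_{X,\,i,\,\Pi\text{ contains }C}\xi_{X,i,\Pi}\le s\quad\text{for all clusters }C.
\]
If it is infeasible, then $\OPT(\GG)>\lambda$ by Theorem~\ref{thm:patches}.

Otherwise we round a solution by the method of Beck and Fiala~\cite{BF}. Suppose that $f>0$ variables are fractional. At most $f/2$ equations contain a fractional variable. Fewer than $f/2$ cluster constraints contain more than $2s$ fractional variables, because each variable occurs in at most $s$ cluster constraints. We can therefore move the fractional variables, keeping the left-hand sides of all these constraints fixed, until one more variable is integral. Once a cluster constraint has at most $2s$ fractional variables, its left-hand side can grow by at most $2s$. In the end each pair $(X,i)$ has one patch, and each cluster is contained in the patches of at most $3s$ pairs.

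Form a graph on the pairs $(X,i)$. Join two pairs from different pieces if their patches are at distance at most $80r$. A ball of radius $80r$ in $\FF$ has at most $3\cdot2^{80r}$ clusters. Hence the maximum degree is at most $s\cdot3\cdot2^{80r}\cdot3s\le2^{82r}$. Each piece gives a class of size $2^{88r}$, and Harris's algorithm finds the required choice.\qed
\end{proof}

\begin{lemma}\label{lem:assemble}
Given patches as in Lemma~\ref{lem:select}, a solution of cost at most $2L+(3h+1)w$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $Z^*$ be the set of clusters contained in the chosen patches. It is avoidable by Lemma~\ref{lem:avoid}(b). An \emph{escape} is a downward path in $\FF$ that ends at a leaf outside $Z^*$ or at the cluster $z$ of a chosen patch, and whose other clusters are outside $Z^*$.

We claim that every $C\notin Z^*$ has an escape of length at most $3h$. Suppose not. Then no downward path from $C$ that has length at most $3h$ and avoids $Z^*$ reaches a leaf. Follow the $Z^*$-avoiding walk for fewer than $h$ steps to a cluster $C'$ whose depth is $-10r$ modulo $h$. By Lemma~\ref{lem:avoid}(a), at least $2^{9r}$ tops of pieces can be reached from $C'$ in $10r$ steps while avoiding $Z^*$. Let $x$ be one of them. By the same lemma, at least $2^{90r}$ gates can be reached from $x$. So its piece is rich and has a chosen patch $(Z,z,\sigma)$.

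The path from $C$ through $x$ to $z$ has length at most $3h$, so it is not an escape. By Definition~\ref{def:patch}(ii), some cluster $B_x$ between $x$ and $z$ is contained in a different chosen patch. It is at distance more than $80r$ from $z$, hence less than $20r$ from $x$ and less than $30r$ from $C'$. The clusters $B_x$ are distinct and have pairwise distance less than $60r$. They are therefore all contained in one patch. This is impossible because $2^{9r}>s$, and the claim follows.

In each chosen patch we delegate according to $\sigma$. Every leaf outside $Z^*$ delegates to its sink. Every inner cluster outside $Z^*$ delegates to the next cluster on a shortest escape. A cluster has only one parent, so the clusters outside $Z^*$ fall into disjoint downward chains, each with at most $3h+1$ clusters.

An outlet of a chosen patch lies outside $Z^*$ and is the first cluster of its chain. Hence a chain receives at most $L$ votes from patches. A chain ends in a sink or delegates to the vertex $e(z)$ of a chosen patch, from which $\sigma$ leads to a sink. So there are no cycles. Each patch is entered by at most one chain, namely the one through the parent of $z$. Every load is thus at most $L+(3h+1)w+L$.\qed
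\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
If $\GG$ has no $\lambda$-flow, then $\OPT(\GG)>\lambda$. Otherwise we compute $\FF$ by Theorem~\ref{thm:forest} and apply Lemmas~\ref{lem:select} and~\ref{lem:assemble}. The cost is $O(\lambda r)=O(\lambda\log\lambda)$.\qed
\end{proof}

\section{Structural Results}\label{sec:structure}

\subsection{From Fractional Delegation to a Cluster Forest}

We push flow around cycles until the forest can be read off. The cycles are a variant of the sawtooth cycles of Chen et al.~\cite{CKLRSV}; see also~\cite{DSVW}. Chen et al.\ grow trees from the sinks. We work from the other end, and reserve $\kappa$ units of flow wherever we want the forest to have a branch.

\begin{proof}[of Theorem~\ref{thm:forest}]
We maintain an acyclic multigraph $\mathcal N$ with a positive integer flow on every edge. Edges whose flow becomes zero are deleted. Every edge stands for an edge of the input graph. The nodes are of two kinds.
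\begin{itemize}
\item A \emph{bag} is a set of vertices with a \emph{leader}, which all of them can reach inside the bag. All edges leaving the bag start at its leader. The bag is \emph{terminal} if its leader is a sink. Its throughput is its weight plus its inflow, and this equals its outflow unless it is terminal.
\item A \emph{source} has no vertices, no incoming edge, and outflow at least $\kappa$.
\end{itemize}
A node is \emph{free} if it and all nodes that can reach it have in-degree at most $1$. The free nodes induce disjoint out-trees, the \emph{free trees}, which no edge enters from outside. We keep three invariants: every bag has weight at most $\kappa$, every non-free bag has throughput at most $\kappa$, and every free bag has throughput at most $3\kappa$. No rule below turns a free node into a non-free one.

Initially $\mathcal N$ is the support of an integral acyclic $\kappa$-flow, every vertex is a bag, and there are no sources. Bags are gradually moved from $\mathcal N$ to a rooted forest, the \emph{skeleton}. While $\mathcal N$ is nonempty, we apply the first applicable rule.

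\smallskip\noindent\textbf{Rule 1.} \emph{Some free bag is terminal or has throughput $3\kappa$.}
We choose a path $P$ of bags in a free tree. It starts at the root, or at a child of the root if the root is a source. If there is a free terminal bag, then $P$ ends at one. Otherwise $P$ runs to a free bag of throughput $3\kappa$, and we extend it as long as its last bag has an outgoing edge of flow at least $\kappa$. The head of such an edge has throughput more than $\kappa$, so it is free.

A \emph{side edge} is an edge that leaves a bag of $P$ and is not on $P$. List the side edges by their tails, from the last bag of $P$ to the first. Cut the list into consecutive groups, closing a group as soon as its flow reaches $\kappa$. Every group has flow less than $4\kappa$, and the leftover edges have total flow less than $\kappa$. We note that
\begin{quote}
$(*)$ if $P$ does not end in a terminal bag, then there are at least two groups, and all edges of the first group leave the last bag of $P$.
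\end{quote}
Indeed, that bag has outflow more than $\kappa$, on edges of flow less than $\kappa$ each. So the first group consists of such edges and has flow less than $2\kappa$, while all side edges together carry at least $3\kappa$.

Move $P$ to the skeleton. If $P$ was entered by an edge from a source, attach $P$ below the skeleton bag containing the original tail of that edge, and delete the source. Otherwise $P$ starts a new tree. For each group, create a new source whose outgoing edges are the edges of the group. Delete the leftover edges and the other edges of the deleted source, and subtract their flow along paths from their heads to terminal bags. These paths contain no edge leaving a source, so the invariants are preserved.

\smallskip\noindent\textbf{Rule 2.} \emph{Exactly one edge leaves some free tree.}
The tree has no terminal bag, so an edge leaves each of its leaves. It is therefore a path, and the leaving edge starts at its end. The head of this edge is a non-free bag $B$, so the edge has flow less than $\kappa$. In particular, the tree has no source. Merge all its bags into $B$. The throughput of $B$ does not change, so its weight remains at most $\kappa$.

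\smallskip\noindent\textbf{Rule 3.} \emph{At least two edges leave every free tree.}
The head of each such edge has in-degree at least $2$, since otherwise it would be free. Shrink each free tree to a point, and walk as follows without using the same edge twice in a row. From a free tree, move forward along a leaving edge. From a non-free bag, move backward along an incoming edge. A move is always available, so the first repeated point closes a cycle.

Expanding the free trees gives a cycle of the multigraph underlying $\mathcal N$, on which every edge with a non-free tail is traversed backward. There is a backward edge because $\mathcal N$ is acyclic. Increase the flow on the forward edges and decrease it on the backward edges at the same rate. This preserves flow conservation, the outflow of every source, and the inflow of every terminal bag. No throughput of a non-free bag increases. Stop when an edge vanishes or a free bag reaches throughput $3\kappa$. The amount pushed is an integer.

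\smallskip
One of the rules always applies. Rules 1 and 2 decrease the number of bags in $\mathcal N$. Rule 3 deletes an edge or is followed by Rule 1, and no rule increases the number of edges. So $\mathcal N$ is empty after polynomially many steps. A source disappears only by contributing a skeleton edge, so every group contributes exactly one. By $(*)$, the leaves of the skeleton are exactly the terminal bags. Call a skeleton bag \emph{branching} if it has at least two children. Again by $(*)$, every path moved by Rule 1 contains a branching bag or ends in a terminal bag.

Let $I$ be a subpath of such a path $P$ that contains neither a branching bag nor the last bag of $P$. The side edges of $I$ are consecutive in the list and include no whole group. They therefore carried flow less than $8\kappa$. By flow conservation, $I$ has weight less than $8\kappa+3\kappa$. Allowing for the last bag, every subpath of $P$ without a branching bag has weight less than $12\kappa$.

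Now consider a downward path in the skeleton all of whose bags have exactly one child. It can leave a path of Rule 1 only at its last bag and enter one only at its first bag, and it contains none entirely. So it meets at most two of them and has weight less than $24\kappa$. Cut the skeleton directly below every branching bag. The resulting paths have weight less than $25\kappa$, and we take them as clusters. The entries are the original heads of the cut edges. If a cluster has more than two children, we keep two and make the others roots. This is a cluster forest of width $25\kappa$.

Finally we reduce the height, working down from the roots. At an inner cluster, merge it with a child that has no more descendants than the other child, and make the other child a root. Recurse on this new root and on the children of the merged cluster. The result is a cluster forest of width $50\kappa$. Each downward step in it at least halves the original number of descendants, so its height is at most $\log_2N$.\qed
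\end{proof}

\subsection{Existence of Many Patches}

The next proof uses a solution of cost at most $\lambda$, which the algorithm never needs to know. For a rich piece $X$, we modify this solution near $X$ to obtain a flow that avoids $X$. Theorem~\ref{thm:forest} turns the flow into a second, shallow cluster forest. That forest gives disjoint routes to sinks for many gates of $X$, and each route yields a patch.

\begin{proof}[of Theorem~\ref{thm:patches}]
Fix a solution of cost at most $\lambda$, and call the vertex sets of its trees \emph{blocks}. Call a quantity \emph{small} if it is at most $(\lambda r)^{O(1)}$. We choose $c_1$ so that $s$ bounds all the small quantities below. Let $X$ be a rich piece with top $x$. The entries of its gates are its \emph{ports}.

\smallskip\noindent\textbf{Step 1: a shallow forest avoiding $X$.}
Give each port weight $w+1$ and every other vertex weight $1$. Let $B_X$ consist of the gates of $X$ and of all clusters that meet a block meeting $V(X)$. Then $|B_X|\le b:=2^{h+1}\lambda w$. Let $h'=O(r)$ be the least integer with $2^{\lfloor0.9h'\rfloor}\ge2b$. Let $W_X$ be the union of the blocks that meet a cluster having an ancestor in $B_X$ within distance $h'$, and put $U_X=W_X\setminus V(X)$. We have $V(X)\subseteq W_X$ and $|W_X|\le b\,2^{h'+1}w\lambda=2^{O(r)}$. Reading the definition backward shows that
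\begin{equation}\label{eq:overlap}
\text{each vertex lies in $W_X$ for at most $\lambda(h'+1)(1+w\lambda)$ pieces $X$,}
\end{equation}
which is a small number.

We construct an $O(\lambda)$-flow in $\GG[U_X]$ to sinks of $\GG$. A vertex of $U_X$ whose cluster is outside $B_X$ follows the fixed solution, and its block avoids $V(X)$. A cluster in $B_X\setminus X$ has weight at most $2w$. It sends this weight along its $X$-avoiding walk, which exists because $X$ is connected. We condition the walk on not being at a member of $B_X$ after exactly $h'$ steps. This event has probability at least $1/2$, so all visiting probabilities at most double. If the walk reaches a leaf in fewer than $h'$ steps, the weight goes to the sink of that leaf. Otherwise it switches to the fixed solution at the entry of the cluster reached after $h'$ steps. That cluster is outside $B_X$, so the block in question avoids $V(X)$.

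All these routes stay in $U_X$. By Lemma~\ref{lem:avoid}(a), the walks bring weight at most $20w$ to any vertex. The weight that switches at a given entry comes from a single ancestor and is at most $2w\cdot2/(2b)\le1$. So the fixed solution carries weight at most $2\lambda$ in any block.

Theorem~\ref{thm:forest} now gives a cluster forest of $\GG[U_X]$ of width $w'=O(\lambda)$ and height $O(r)$. Adding every block outside $W_X$ as an isolated leaf, we get a cluster forest $\FF_X$ of $\GG-V(X)$. We call its clusters \emph{cells}, and reserve the word cluster for $\FF$. Since a port has weight $w+1$, a cell contains $O(1)$ ports.

\smallskip\noindent\textbf{Step 2: protected routes and detours.}
Choose one child of every inner cell. This partitions $\FF_X$ into downward paths ending at leaves, each with $O(\lambda r)$ vertices. On every such path that contains a port, take the lowest cell containing a port, and \emph{select} one gate $y$ with $e(y)$ in that cell. Let $P_y$ be the union of that cell and the cells below it on the path. At least $2^{90r}/s$ gates are selected. The sets $P_y$ are disjoint subsets of $U_X$. Each contains $O(1)$ ports and one sink, and all its vertices can reach that sink inside it.

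Fix a selected gate $y$. Let $\pi_y$ be the path of clusters from $x$ to the parent of $y$, and let $Q_y=V(\pi_y)\cup P_y$. Then $|Q_y|=O(\lambda r)$. We give each vertex outside $Q_y$ a path called its \emph{detour}. It either avoids $Q_y$ and ends at a sink, or meets $Q_y$ only in its last vertex, which is a port in $P_y$.

To find the detours, put a token on each vertex outside $Q_y$. First process the clusters of $X\setminus\pi_y$ from the top down. A leaf sends its tokens to its sink. An inner cluster divides its tokens as evenly as possible between the entries of its children, which are not on $\pi_y$. By induction, a cluster holds at most $2w$ tokens, so a port receives at most $w$. Tokens that arrive at a port in $P_y$ stop there.

Every cell outside $P_y$ now holds at most $w'$ tokens. Process these cells in the same way, with one exception: the parent of the top cell of $P_y$, if it exists, sends all its tokens to its other child. The exceptional cell holds at most $2w'$ tokens, and every cell holds at most $3w'$. The detours are the paths of the tokens. Each has $O(\lambda r)$ vertices, and each vertex lies on $O(\lambda)$ of them.

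\smallskip\noindent\textbf{Step 3: the clusters of the patch.}
Define the following sets of clusters.
\begin{itemize}
\item $A_y$ consists of the clusters meeting $P_y$, and $D_y=\cl(A_y)$. Note that $y\in A_y$.
\item $A'_y$ consists of $D_y$ and the clusters met by detours starting in $V(D_y)\setminus Q_y$.
\item $Z_y$ consists of $\cl(A'_y)$ and the path from $z_y$ to $y$, where $z_y$ is the first member of $\cl(A'_y)$ on the path from $x$ to $y$.
\end{itemize}
By Lemma~\ref{lem:avoid}, all these sets have small size and $Z_y$ is avoidable. Moreover, $V(Z_y)$ is within small distance of $x$ in the undirected graph underlying $\GG$. This is because $Q_y$ is connected and of small size, detours have small length, each closure adds only clusters at small distance in $\FF$, and two adjacent clusters form a connected set of at most $2w$ vertices.

Call a family of sets of clusters, indexed by all pairs $(X,y)$ of a rich piece and a selected gate, \emph{sparse} if each cluster belongs to a small number of its members. We show that $(Z_y)$ is sparse.

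The family $(A_y)$ is sparse by~\eqref{eq:overlap} and the disjointness of the sets $P_y$ for a fixed $X$. Taking closures preserves the sparseness of a family of sets of size at most a small number $a$. Indeed, if $C\in\cl(A)$, then $A$ contains one of the at most $2a^{10}$ descendants of $C$ within distance $10\log_2a$. Hence $(D_y)$ is sparse.

For a vertex $u$, let $S(u)$ be the set of vertices $v$ whose detour contains $u$ for at least one pair $(X,y)$. We claim that $|S(u)|$ is small. If $u\notin W_X$, then $v$ is in the block of $u$. By~\eqref{eq:overlap}, only a small number of pieces $X$ remain, and we fix one. If $u\in V(X)$, then $v$ lies in one of the at most $h$ ancestors in $X$ of the cluster of $u$. If $u\in U_X$, then $v$ lies in one of the $O(r)$ ancestors in $\FF_X$ of the cell of $u$, or in a cluster of $X$ above a gate whose port is in one of these cells. These possibilities do not depend on $y$, which proves the claim.

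If $C\in A'_y\setminus D_y$, then $D_y$ contains a cluster meeting $\bigcup_{u\in C}S(u)$. So $(A'_y)$ is sparse, and hence so is $(\cl(A'_y))$. Finally, every member of $Z_y$ has an ancestor in $\cl(A'_y)$ within distance $h$. Thus $(Z_y)$ is sparse, and each cluster lies in $Z_y$ for at most $s$ pairs $(X,y)$.

Discard $y$ if $Z_y$ contains $x$ or the parent of $x$. This removes at most $2s$ selected gates of $X$. For each remaining gate, $(Z_y,z_y)$ satisfies (i) and (ii) of Definition~\ref{def:patch}.

\smallskip\noindent\textbf{Step 4: the delegations of the patch.}
Let $R=V(Z_y)\setminus Q_y$. Let $\HH$ be the graph whose vertices are those of $R$, the ports in $P_y$, and the entries of the outlets of $Z_y$. Its edges are the edges of $\GG$ between these vertices that start in $R$. All its vertices have weight $1$. We construct an $O(\lambda)$-flow in $\HH$.

The vertices of $V(D_y)\setminus Q_y$ follow their detours, which lie in $\HH$ by the definition of $A'_y$. The other vertices of $R$ make up the clusters of $Z_y\setminus(D_y\cup\pi_y)$. Each such cluster sends its weight along its $D_y$-avoiding walk, until it arrives at a sink or at the entry of an outlet of $Z_y$. These walks avoid $P_y$, because $P_y\subseteq V(D_y)$. They also avoid $\pi_y$, which can be entered only from the parent of $x$, and that cluster is outside $Z_y$. By Step 2 and Lemma~\ref{lem:avoid}(a), all throughputs are $O(\lambda)$. The construction also shows that a vertex of $R$ is a sink of $\HH$ only if it is a sink of $\GG$.

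The number of vertices of $\HH$ is small. By Corollary~\ref{cor:round}, $\HH$ has a solution of cost $O(\lambda\log(\lambda r))=O(\lambda r)$. Let $\sigma_y$ agree with it on $R$. On $P_y$, let $\sigma_y$ be an in-tree directed to the sink of $P_y$. Each cluster of $\pi_y\cap Z_y$ delegates to its child on the way to $y$.

Then $\sigma_y$ leads from $e(z_y)$ through $e(y)$ to the sink of $P_y$. This sink receives only vertices of $Q_y$ and the trees of $O(1)$ ports, which makes $O(\lambda r)$ votes. Every other endpoint receives $O(\lambda r)$ votes as well. So (iii) and (iv) hold for a suitable $c_2$. The triples $(Z_y,z_y,\sigma_y)$ for the remaining selected gates form the required list for $X$.\qed
\end{proof}

\section{Conclusion and Future Direction}

Assuming $\mathsf P\ne\NP$, the best ratio for \rd that is achievable in polynomial time for each fixed cap $\lambda$ lies between $\Omega(\log\lambda/\log\log\lambda)$ and $O(\log\lambda)$. The same bounds hold for \FPT algorithms with respect to $(\lambda,\Delta)$, and the lower bound already holds on bipartite DAGs of maximum degree $3$.

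Two questions remain open. The first is to close the gap of order $\log\log\lambda$. In our reduction it arises because the grids grow by a factor of $D^{O(1)}$ from one level to the next. The second is whether ratio $O(\log\lambda)$ can be achieved in time $f(\lambda)n^{O(1)}$ on graphs of unbounded degree. The degree enters our running time only through the number of patches listed in Lemma~\ref{lem:select}.

\end{document}
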